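# The Sharp Radius for Unique Means of Homographies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study means on $SL_n(\mathbb R)$, $n\ge2$, with the left-invariant metric given by the Frobenius norm. Data in a geodesic ball of radius less than $\pi\sqrt7/4\approx2.078$ have a unique mean, and this radius is best possible. The proof determines the range $[-7/2,1/2]$ of the sectional curvature and the injectivity radius $\pi\sqrt7/2$. Started in such a ball, the averaging iteration with step $1/30$ converges to the mean. With the usual step $1$ it converges for radius at most $1/\sqrt2$, or at most $1.02$ if it starts at the center, and it can fail for radius $1.07$.

## 1. Introduction and Outline

A prior on the views of a planar object has to be learned from sample homographies, and the first thing to learn is their average. Begelfor and Werman [4] regard homographies as elements of $SL_3(\mathbb R)$, equip the group with a left-invariant distance $d$, and take as the mean of $g_1,\dots,g_N$ a minimizer of

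$$F(x)=\frac1N\sum_{i=1}^N d(x,g_i)^2. \tag{1}$$

Their theorem states that the minimizer is unique, and is found by an averaging iteration, when the data lie in a geodesic ball of radius $1/4$ in $SL_n(\mathbb R)$. In particular it covers data within Frobenius distance $1/5$ of the identity. It rests on a lower bound $1/2$ for the injectivity radius and an upper bound $24$ for the curvature.

Means on general manifolds are treated in [10], [11] and [2], and their computation in [3]. These results take the injectivity radius and the curvature as input, and we know of no determination of either for $SL_n(\mathbb R)$ with $n\ge3$. A formula for the curvature is given in [9], and the geodesics are studied in [13]. For $n=2$ the cut locus was found in [14]. The injectivity radius in that case is computed in [12] as $\pi\sqrt{14}/4$, which is $\pi\sqrt7/2$ in our normalization. Those computations use explicit formulas for $2\times2$ matrices and do not cover homographies of the plane. Here we find both constants for every $n$, and replace $1/4$ by the optimal radius

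$$\rho_*=\frac{\pi\sqrt7}{4}=2.0779\ldots$$

The main ingredient is a sum-of-squares identity which shows that the curvature never exceeds $1/2$. Conjugate points are then too far away to matter, and the injectivity radius is decided by the shortest geodesic loop, which we find by comparing the spectra of two matrices. This division of the problem is Klingenberg's, and it has been applied to Stiefel manifolds in [1], [15]. Convergence of the iteration needs a separate argument, since negative curvature can make it overshoot inside a convex ball.

Section 2 gives the example that limits the radius. Section 3 collects the geometry we use and Section 4 describes the iteration. The theorems are stated in Section 5 and proved in the Appendix.

## 2. Motivation

A rotation by $\pi$ can be reached from the identity by turning either way, along paths of length $\pi\sqrt2\approx4.44$. One might expect this to be the nearest ambiguity, but combining the rotation with a stretch gives a nearer one. Put

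$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

and regard $SL_2(\mathbb R)$ as the upper left block of $SL_n(\mathbb R)$. The matrix $X_0=\frac\pi2(\sqrt5\,Z+3J)$ has Frobenius norm $\pi\sqrt7$, and its direction is the extremal one found for $n=2$ in [12]. By (3) below, the geodesic with this initial velocity is

$$\gamma_0(t)=e^{tX_0^T}e^{3\pi tJ}.$$

Since $(X_0^T)^2=-\pi^2I$, we get

$$\gamma_0(1)=I,\qquad \gamma_0(\tfrac12)=\gamma_0(-\tfrac12)=q:=\frac12\begin{pmatrix}-3&\sqrt5\\ \sqrt5&-3\end{pmatrix}.$$

So two geodesics of length $\pi\sqrt7/2\approx4.16$ join $I$ to $q$. We will see that both are minimal, so that both midpoints are means of $I$ and $q$. We will also see that no smaller ball contains such an example, however large $n$ is.

## 3. Mathematical background

Throughout, $G=SL_n(\mathbb R)$ with $n\ge2$, $\langle X,Y\rangle=\operatorname{tr}(XY^T)$, and $\|\cdot\|$ is the corresponding norm. Tangent spaces are identified with the traceless matrices by left translation. This makes $G$ a complete homogeneous Riemannian manifold. We write $B(o,\rho)$ for the **closed** geodesic ball.

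The adjoint of $\operatorname{ad}X$ is $\operatorname{ad}X^T$, so on left-invariant fields the Levi-Civita connection is

$$\nabla_XY=\tfrac12[X,Y]+U(X,Y),\qquad U(X,Y)=-\tfrac12\big([X^T,Y]+[Y^T,X]\big). \tag{2}$$

Write $X=S+A$ with $S$ symmetric and $A$ skew. The Riemannian exponential at the identity is (see [13])

$$\operatorname{expp}(X)=e^{X^T}e^{X-X^T}=e^{S-A}e^{2A}. \tag{3}$$

Indeed, $t\mapsto\operatorname{expp}(tX)$ has velocity $X(t)=e^{-2tA}Se^{2tA}+A$, which solves the geodesic equation $X'+U(X,X)=0$. We write $\operatorname{logg}(g)$ for the shortest $X$ with $\operatorname{expp}(X)=g$, and use it only where it is unique.

These names come from [4], where expp is also defined as the Riemannian exponential. The closed form printed there, $e^{-X^T}e^{X+X^T}$, should be replaced by (3), since its curves do not have constant speed unless $X$ is normal.

We need four known facts about a complete manifold with injectivity radius $\operatorname{inj}$ and sectional curvature in $[-\kappa^2,k^2]$. Put

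$$c(r)=kr\cot kr,\qquad h(r)=\kappa r\coth\kappa r,\qquad r_0=\min\{\operatorname{inj},\pi/k\}.$$

**(A) Klingenberg's lemma** [7]. If the shortest nonconstant geodesic loop at a point has length $L$, then the injectivity radius at that point lies between $\min\{\pi/k,L/2\}$ and $L/2$.

**(B) Convexity and Afsari's theorem** ([2, Theorem 2.1], [3, Section 2.1]). Let $\rho<r_0/2$. Then $B(o,\rho)$ is convex: any two of its points are joined by a unique minimal geodesic, which lies in the ball. For data in $B(o,\rho)$, the function (1) has a unique global minimizer. It lies in the ball and is the only critical point there.

**(C) Hessian comparison** (see [3, (2.4), (2.5)]). Where $r=d(\cdot,g)<r_0$, the eigenvalues of $\operatorname{Hess}(r^2/2)$ lie in $[c(r),h(r)]$, and those of $\operatorname{Hess}(\cos kr)$ are at most $-k^2\cos kr$.

**(D) Toponogov's theorem** [7]. Let a geodesic of length $\ell$ from $x$ to $x'$ make an angle $\theta$ with a minimal geodesic of length $r$ from $x$ to $g$. Then

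$$\cosh\kappa d(x',g)\le\cosh\kappa r\cosh\kappa\ell-\sinh\kappa r\sinh\kappa\ell\cos\theta .$$

For $G$ we take $k=1/\sqrt2$ and $\kappa=\sqrt{7/2}$, as Theorem 1 will allow. We also note that $h(r)=H(\kappa^2r^2)$, where

$$H(s)=\sqrt s\coth\sqrt s=1+\sum_{j\ge1}\frac{2s}{s+\pi^2j^2}$$

is increasing and concave, with $H'(0)=1/3$.

## 4. Algorithms

Repetitions are allowed among the data. Define

$$R(x)=\sqrt{F(x)},\qquad V(x)=\frac1N\sum_{i=1}^N\operatorname{logg}(x^{-1}g_i).$$

Where all $d(x,g_i)$ are below the injectivity radius, $F$ is smooth, $\operatorname{grad}F=-2V$ and $\|V\|\le R$.

> **Algorithm 1**
>
> Input: $g_1,\dots,g_N$, a starting point $x_0$, a step $\eta>0$
>
> For $j=0,1,2,\dots$ set $x_{j+1}=x_j\operatorname{expp}(\eta V(x_j))$

The algorithm of [4] is the case $\eta=1$, $x_0=g_1$. By convergence we mean convergence of the whole sequence $x_j$.

On manifolds of variable curvature, [3] proves convergence after reducing either the spread of the data or the step. The descent criterion used there requires $\eta\operatorname{Hess}(F/2)<2$ on a region containing the iterates. On $B(o,\rho)$, fact (C) gives the bound $h(2\rho)$. For $\eta=1$ this stops at $\rho\approx0.51$, even with the exact curvature and even if the iterates are known to stay in the ball. We get further by showing that wherever the Hessian bound exceeds $2$ the gradient is large, and that a large gradient improves the descent estimate.

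## 5. Results

**Theorem 1.** *For every $n\ge2$, the sectional curvatures of $G$ fill exactly the interval $[-7/2,1/2]$. The shortest nonconstant geodesic loop has length $\pi\sqrt7$, the injectivity radius is $\pi\sqrt7/2$, and the convexity radius is $\rho_*=\pi\sqrt7/4$.*

**Theorem 2.** *Let $n\ge2$ and $g_1,\dots,g_N\in B(o,\rho)$.*

*(a) If $\rho<\rho_*$, the mean $\mu$ is unique and lies in $B(o,\rho)$. Some ball of radius $\rho_*$ contains a pair of points with two means.*

*(b) If $\rho<\rho_*$, $x_0\in B(o,\rho)$ and $0<\eta\le1/30$, then Algorithm 1 stays in $B(o,\rho)$ and converges to $\mu$.*

*(c) With $\eta=1$, Algorithm 1 converges to $\mu$ in each of the following cases:*

- *$\rho\le1/\sqrt2$ and $x_0\in B(o,\rho)$, for example $x_0=g_1$;*
- *$\rho\le1.02$ and $R(x_0)\le1.02$, for example $x_0=o$.*

*(d) There are data in $B(g_1,1.07)$ for which Algorithm 1 with $\eta=1$ and $x_0=g_1$ does not converge.*

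*In (b) and (c) the convergence is linear:*

$$\limsup_{j\to\infty} d(x_j,\mu)^{1/j}\le\max\{1-\eta\cos k\rho,\ \eta h(\rho)-1\}<1. \tag{4}$$

The next statement has hypotheses that can be read off from the matrix entries.

**Corollary 3.** *Suppose that $\|g_i-I\|\le r$ for all $i$. If $r\le0.87$, the mean is unique, and Algorithm 1 with $\eta=1/30$ and $x_0=g_1$ converges to it. With $\eta=1$ it converges to the mean from $x_0=g_1$ if $r\le1/2$, and from $x_0=I$ if $r\le0.63$.*

| Quantity | Stated in [4] | Proved here |
|---|---|---|
| Injectivity radius | $\ge1/2$ | $\pi\sqrt7/2$ (exact) |
| Maximal sectional curvature | $\le24$ | $1/2$ (exact) |
| Geodesic radius for a unique mean | $1/4$ | any $\rho<\pi\sqrt7/4$ (sharp) |
| Geodesic radius for $\eta=1$, $x_0=g_1$ | $1/4$ | $1/\sqrt2$ (fails at $1.07$) |
| Frobenius radius for a unique mean | $1/5$ | $0.87$ |
| Frobenius radius for $\eta=1$, $x_0=g_1$ | $1/5$ | $1/2$ |

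## 6. Summary

A geodesic ball in $SL_n(\mathbb R)$ guarantees a unique mean exactly when its radius is less than $\pi\sqrt7/4$, and one fixed step computes the mean throughout this range. For the unit step we have not found the exact threshold. It lies between $1.02$ and $1.07$ for a start at the center, and between $1/\sqrt2$ and $1.07$ for a start at a data point. The step $1/30$ and the Frobenius radii are not claimed to be optimal.

## Appendix

### Loops and curvature

**Lemma 1.** *If $X\ne0$ and $\operatorname{expp}(X)=I$, then $\|X\|^2\ge7\pi^2$.*

*Proof.* Write $X=S+A$ and $Y=A-S$. By (3), $e^Y=e^{2A}$. This matrix is orthogonal and commutes with both $Y$ and $A$. Its eigenspaces in $\mathbb C^n$ are therefore mutually orthogonal and invariant under $A$ and $S$. Choose an eigenspace $E$ on which $X\neq0$, with eigenvalue $\omega$ and dimension $p$.

On $E$, let the Hermitian operator $-iA$ have eigenvalues $a_1\ge\dots\ge a_p$. The operator $Y|_E$ is diagonalizable, because its exponential is scalar. Write its eigenvalues as $i\theta_j$, with $\theta_1\ge\dots\ge\theta_p$ real. Then

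$$e^{i\theta_j}=e^{2ia_j}=\omega\quad\text{for all } j.$$

If $Yz=i\theta z$, the imaginary part of $z^*Yz$ gives

$$z^*(-iA)z=\theta\,z^*z. \tag{5}$$

Hence $a_p\le\theta_j\le a_1$. The real part of $\operatorname{tr}(Y|_E^2)$ gives $\|S|_E\|^2=\sum a_j^2-\sum\theta_j^2$, and so

$$\|X\|^2\ge\|X|_E\|^2=2\sum a_j^2-\sum\theta_j^2. \tag{6}$$

Suppose that $\omega=1$. As $Y|_E\ne0$, some $|\theta_j|\ge2\pi$. Then $A$ has a conjugate pair of eigenvalues of modulus at least $2\pi$, and $\|X\|^2\ge\|A\|^2\ge8\pi^2$.

Now let $\omega\ne1$. Equality $a_1=\theta_1$ would give $\omega=\omega^2$, so $a_1>\theta_1$. The $\theta_j$ are not all equal, since otherwise (5) would hold on all of $E$ and give $a_1=\theta_1$. Thus $a_1-a_p>\theta_1-\theta_p\ge2\pi$. Since $a_1-a_p$ is a multiple of $\pi$, it is at least $3\pi$, and $a_1^2+a_p^2\ge9\pi^2/2$. If $\omega$ is not real, the conjugate eigenspace contributes the same amount, and $\|A\|^2\ge9\pi^2$.

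It remains to treat $\omega=-1$. Here $E$ is closed under conjugation, so both lists are symmetric about $0$. If $\theta_1\ge3\pi$, then $\|A\|^2\ge18\pi^2$. Otherwise $p=2l$, and the $\theta_j$ take each of the values $\pm\pi$ exactly $l$ times. Then (5) holds with $\theta=\pi$ on a subspace of dimension $l$, and the min-max principle gives $a_l\ge\pi$. Each $a_j$ is an odd multiple of $\pi/2$, so all $|a_j|\ge3\pi/2$. By (6),

$$\|X\|^2\ge9l\pi^2-2l\pi^2\ge7\pi^2.\qquad\square$$

**Lemma 2.** *The sectional curvatures of $G$ fill the interval $[-7/2,1/2]$.*

*Proof.* Let $X=S_1+A_1$ and $Y=S_2+A_2$ be the decompositions into symmetric and skew parts, and put

$$P=[S_1,S_2],\qquad Q=[A_1,A_2],\qquad M=[A_1,S_2]-[A_2,S_1].$$

Then $P$ and $Q$ are skew, $M$ is symmetric, and $[X,Y]=P+Q+M$.

*Step 1: the curvature formula.* The numerator of the sectional curvature of a left-invariant metric is [5, 7.30]

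$$\mathcal K=-\tfrac34\|[X,Y]\|^2-\tfrac12\langle[X,[X,Y]],Y\rangle-\tfrac12\langle[Y,[Y,X]],X\rangle+\|U(X,Y)\|^2-\langle U(X,X),U(Y,Y)\rangle .$$

The second and third terms add up to

$$-\tfrac12\langle[X,Y],[X^T,Y]+[X,Y^T]\rangle=\|Q\|^2-\|P\|^2.$$

By (2), $U(X,Y)=[A_1,S_2]+[A_2,S_1]$. The Jacobi identity gives

$$\langle[A_1,S_2],[A_2,S_1]\rangle-\langle[A_1,S_1],[A_2,S_2]\rangle=-\langle[Q,S_1],S_2\rangle=\langle P,Q\rangle, \tag{7}$$

so the last two terms add up to $\|M\|^2+4\langle P,Q\rangle$. We obtain (compare [9])

$$4\mathcal K=-7\|P\|^2+10\langle P,Q\rangle+\|Q\|^2+\|M\|^2. \tag{8}$$

The denominator is $\|X\|^2\|Y\|^2-\langle X,Y\rangle^2=\sigma^2+\alpha^2+\tau^2$. Here $\sigma$ and $\alpha$ are the areas of the parallelograms spanned by $S_1,S_2$ and by $A_1,A_2$, and

$$\tau^2=\|A_1\|^2\|S_2\|^2+\|A_2\|^2\|S_1\|^2-2\langle A_1,A_2\rangle\langle S_1,S_2\rangle .$$

If $\beta$ and $\beta'$ are the angles of the two parallelograms, then

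$$\tau^2\ge2\|S_1\|\|S_2\|\|A_1\|\|A_2\|(1-\cos\beta\cos\beta')\ge2\sigma\alpha. \tag{9}$$

*Step 2: commutator bounds.* We claim that

$$\|P\|^2\le2\sigma^2,\qquad\|Q\|\le\alpha,\qquad|\langle P,Q\rangle|\le\sigma\alpha. \tag{10}$$

The first two are known ([8], [6]), and we include their short proofs. None of the quantities in (10) changes if we add a multiple of $S_1$ to $S_2$, or a multiple of $A_1$ to $A_2$. So in this step we may assume $\sigma=\|S_1\|\|S_2\|$ and $\alpha=\|A_1\|\|A_2\|$.

The self-adjoint operator $\operatorname{ad}S_1$ has as its eigenvalues the differences of eigenvalues of $S_1$. These have modulus at most $\sqrt2\|S_1\|$, which proves the first bound.

Let $\Omega$ be skew, with nonzero eigenvalues $\pm i\lambda_j$. On skew matrices, $\operatorname{ad}\Omega$ is skew-adjoint, and its eigenvalues are among $0$, $\pm i\lambda_j$ and $i(\pm\lambda_j\pm\lambda_l)$ with $j\ne l$. Its operator norm there is thus at most $(2\sum\lambda_j^2)^{1/2}=\|\Omega\|$. This proves the second bound.

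If $\Omega=xy^T-yx^T$ with $x,y$ orthonormal, the same list shows that this operator norm is at most $1$. Hence

$$2x^TQy=\langle Q,\Omega\rangle=\langle A_2,[\Omega,A_1]\rangle\le\alpha .$$

Since $Qy\perp y$, it follows that $2\|Q\|_{\rm op}\le\alpha$. By (7), $|\langle P,Q\rangle|\le2\|Q\|_{\rm op}\|S_1\|\|S_2\|\le\sigma\alpha$.

*Step 3: the mixed terms.* We return to the original $X,Y$ and show that

$$\|M\|^2+4\langle P,Q\rangle\le2\tau^2. \tag{11}$$

Put $D=A_1S_2-A_2S_1$, so that $M=D+D^T$. Define the tensors

$$T_{abcd}=(A_1)_{ab}(S_2)_{cd}-(A_2)_{ab}(S_1)_{cd},\qquad C_{abcd}=T_{abcd}+T_{bcad}+T_{cabd}.$$

Then $\|T\|^2=\tau^2$ and $\|C\|^2=3\tau^2+6\sum T_{abcd}T_{bcad}$. Expanding gives

$$\sum T_{abcd}T_{bcad}=\operatorname{tr}\big(A_1^2S_2^2+A_2^2S_1^2-A_1A_2S_2S_1-A_2A_1S_1S_2\big),$$

$$\|D\|^2=\operatorname{tr}\big(-A_1^2S_2^2-A_2^2S_1^2+A_1A_2S_1S_2+A_2A_1S_2S_1\big).$$

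The sum of these two lines is $\operatorname{tr}(QP)=-\langle P,Q\rangle$. Therefore $\|C\|^2=3\tau^2-6\|D\|^2-6\langle P,Q\rangle$. Using $4\|D\|^2=\|M\|^2+\|D-D^T\|^2$, we arrive at the identity

$$2\tau^2-\|M\|^2-4\langle P,Q\rangle=\tfrac23\|C\|^2+\|D-D^T\|^2,$$

which proves (11).

*Step 4: conclusion.* Let $\nu=\min\{\sigma,\|P\|\}$. By (10) and Cauchy–Schwarz, $\langle P,Q\rangle\le\nu\alpha$. Now (8), (10) and (11) give

$$2(\sigma^2+\alpha^2+\tau^2)-4\mathcal K\ \ge\ 2\sigma^2+7\|P\|^2+\alpha^2-6\langle P,Q\rangle\ \ge\ (3\nu-\alpha)^2\ \ge\ 0.$$

This is the upper bound. For the lower bound, (8), (9) and (10) give

$$4\mathcal K\ge-14\sigma^2-10\sigma\alpha\ge-14\sigma^2-5\tau^2\ge-14(\sigma^2+\alpha^2+\tau^2).$$

By (8), the plane of $Z,W$ has curvature $-7/2$ and the plane of $Z,J$ has curvature $1/2$. The space of planes is connected, so every value in between occurs. $\square$

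**Proof of Theorem 1 and Theorem 2(a).** By Lemma 1, homogeneity and the loop $\gamma_0$ of Section 2, the shortest loop at any point has length $\pi\sqrt7$. By Lemma 2 we may take $\pi/k=\pi\sqrt2$, which exceeds $\pi\sqrt7/2$. So (A) gives $\operatorname{inj}=r_0=2\rho_*$. Fact (B) now gives convexity and uniqueness for $\rho<\rho_*$.

Every geodesic of length at most $\operatorname{inj}$ is minimal. Hence $d(I,q)=2\rho_*$, and the two halves of $\gamma_0$ are minimal. Their midpoints $\operatorname{expp}(\pm X_0/4)$ are distinct, because $\|X_0/4\|<\operatorname{inj}$. For the data $I,q$, the triangle inequality gives $F\ge\rho_*^2$, with equality at both midpoints. So $B(\gamma_0(1/4),\rho_*)$ contains a pair with two means. No ball with this center and radius at least $\rho_*$ is convex. $\square$

### Convergence

From now on the data lie in $B(o,\rho)$ with $\rho<\rho_*$. At a point $x$ we write $r_i=d(x,g_i)$, $v_i=\operatorname{logg}(x^{-1}g_i)$, $R=R(x)$ and $V=V(x)$. A bar denotes the average over $i$. Concavity of $H$ gives $\overline{h(r_i)}\le h(R)$.

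The first estimate is a variant of the comparison inequality of Zhang and Sra [16]. It keeps a gain that grows with the length of the step.

**Lemma 3.** *Suppose that all $r_i<2\rho_*$, and put*

$$\delta(x)=\frac2\eta\,h\Big(\frac{\eta\|V\|}2\Big)-h(R).$$

*If $\delta(x)\ge0$, then $x'=x\operatorname{expp}(\eta V)$ satisfies $F(x')\le F(x)-\delta(x)\,\eta^2\|V\|^2$.*

*Proof.* We may assume $\ell=\eta\|V\|>0$. Let $\theta_i$ be the angle between $V$ and $v_i$. The function $(\operatorname{arcosh}z)^2$ is increasing and concave, since its derivative at $z=\cosh a$ is $2a/\sinh a$. Bounding it by its tangent at $\cosh\kappa r_i$ and using (D), we get

$$\kappa^2d(x',g_i)^2\le\kappa^2r_i^2+2h(r_i)(\cosh\kappa\ell-1)-2\kappa r_i\cos\theta_i\sinh\kappa\ell .$$

We have $\overline{r_i\cos\theta_i}=\|V\|=\ell/\eta$ and $\kappa\ell\sinh\kappa\ell=2h(\ell/2)(\cosh\kappa\ell-1)$. Averaging gives

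$$F(x')\le F(x)-\frac2{\kappa^2}(\cosh\kappa\ell-1)\,\delta(x)\le F(x)-\ell^2\delta(x).\qquad\square$$

The second estimate bounds the gradient from below, also outside the ball. Comparison with the sphere is used in a similar way in the uniqueness proofs of [11] and [2].

**Lemma 4.** *Suppose that $y=d(x,o)$ satisfies*

$$y+\rho<2\rho_*,\qquad ky<\pi/2. \tag{12}$$

*(i) If $V=0$, then $x=\mu$ and $\overline{c(r_i)}\ge\cos k\rho$.*

*(ii) If $R>0$, then $R^2-\|V\|^2\le\big(R\sin k\rho/\sin kR\big)^2$.*

*Proof.* Let $\gamma:[0,y]\to G$ be the minimal geodesic from $x$ to $o$. Its points are within $y+\rho<2\rho_*$ of $g_i$. By (C), $\psi(t)=\cos kd(\gamma(t),g_i)$ satisfies $\psi''+k^2\psi\le0$. Integrating this against $\sin k(y-t)\ge0$ gives

$$\cos k\rho\le\psi(y)\le\cos kr_i\cos ky+\sin kr_i\sin ky\cos\theta_i,$$

where $\theta_i$ is now the angle between $\gamma'(0)$ and $v_i$. Multiply by $kr_i/\sin kr_i$, read as $1$ if $r_i=0$, and average:

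$$\cos k\rho\ \overline{\Big(\frac{kr_i}{\sin kr_i}\Big)}-\cos ky\ \overline{c(r_i)}\le k\|V\|\sin ky. \tag{13}$$

If $V=0$, this gives $\cos k\rho\le\cos ky\ \overline{c(r_i)}$. Both factors on the right are then positive and at most $1$, so each is at least $\cos k\rho$. In particular $y\le\rho$, and $x=\mu$ by (B).

For (ii), the functions $a/\sin a$ and $-a\cot a$ are convex in $a^2$ on $[0,\pi^2)$, because their nonconstant Taylor coefficients are nonnegative. Apply Jensen's inequality to (13) and multiply by $\sin kR/(kR)$:

$$\cos k\rho\le\cos kR\cos ky+\frac{\|V\|}R\sin kR\sin ky .$$

By Cauchy–Schwarz, $\cos^2k\rho\le\cos^2kR+(\|V\|/R)^2\sin^2kR$, which is (ii). $\square$

**Proof of Theorem 2(b), (c).** It suffices to show that the iterates stay in a fixed closed ball about $o$ on which (12) holds, and that $\delta(x_j)$ has a positive lower bound. Lemma 3 then gives $\sum\|V(x_j)\|^2<\infty$. Every accumulation point is therefore a zero of $V$, and equals $\mu$ by Lemma 4(i). Compactness gives $x_j\to\mu$.

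*The small step.* Let $x\in B(o,\rho)$, $u=\operatorname{logg}(x^{-1}o)$ and $y=\|u\|$. The minimal geodesic from $x$ to $g_i$ stays in the ball. Applying (C) to $d(\cdot,o)^2$ along it gives

$$\rho^2\ge y^2-2\langle u,v_i\rangle+c(\rho_*)\|v_i\|^2.$$

On averaging, $-2\langle u,V\rangle\le\rho^2-y^2-c(\rho_*)\|V\|^2$. Since $\|V\|\le2\rho$, the geodesic from $x$ to the next iterate $x'$ stays within $16\rho_*/15$ of $o$. Applying (C) along this geodesic gives

$$\begin{aligned}d(x',o)^2&\le y^2-2\eta\langle u,V\rangle+\eta^2h(16\rho_*/15)\|V\|^2\\&\le(1-\eta)y^2+\eta\rho^2-\eta\big(c(\rho_*)-\eta h(16\rho_*/15)\big)\|V\|^2 .\end{aligned}$$

Here $c(\rho_*)>0.149$ and $h(16\rho_*/15)<4.15$, so the bracket is positive for $\eta\le1/30$. Thus $x'\in B(o,\rho)$. On this ball (12) holds, and $\delta\ge60-h(2\rho_*)>50$.

*The unit step, second case.* At every point,

$$d(x,o)\le\min_ir_i+\rho\le R+\rho .$$

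If $\rho\le1.02$ and $R\le1.02$, then $d(x,o)\le2.04$ and (12) holds. Also $\delta\ge2-h(1.02)>0.005$. By Lemma 3 the next iterate again has $R\le1.02$, and induction completes this case.

*The unit step, first case.* We may enlarge $\rho$ to $1/\sqrt2$, so that $k\rho=1/2$ and $R(x_0)\le\sqrt2$. Consider any $x$ with $R\le\sqrt2$. Then $d(x,o)\le3/\sqrt2$, so (12) holds. Since $R/\sin kR$ is increasing, Lemma 4(ii) gives

$$R^2-\|V\|^2\le\frac{2\sin^2(1/2)}{\sin^21}=\frac1{1+\cos1}<0.65 .$$

With $s=\kappa^2R^2\in[0,7]$, it follows that

$$\delta(x)\ge2H\Big(\frac{\max\{s-2.275,\,0\}}4\Big)-H(s).$$

The first term has slope at most $H'(0)/2=1/6$, while $H'(s)\ge H'(7)>0.18$. So the right side decreases on $[0,7]$, and

$$\delta(x)\ge2H(1.18125)-H(7)>2.731-2.673>0.05 .$$

By Lemma 3 the bound $R\le\sqrt2$ passes to the next iterate, and induction applies again.

*The rate.* The differential of the iteration at $\mu$ is the self-adjoint operator $\mathrm{Id}-\eta\operatorname{Hess}(F/2)$. We have $R(\mu)\le R(o)\le\rho$. By (C) and Lemma 4(i), the eigenvalues of $\operatorname{Hess}(F/2)$ at $\mu$ lie in $[\cos k\rho,\,h(\rho)]$. In all three cases $\eta h(\rho)<2$, and (4) follows. $\square$

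**Proof of Theorem 2(d).** Let $s=3/4$ and $0<\varepsilon<0.005$. Take as data $g_1=e^{\varepsilon W}$, $g_2=e^{-\varepsilon W}$, and $200$ copies of each of $e^{sZ}$ and $e^{-sZ}$. They lie in $B(I,\sqrt2s)\subset B(g_1,1.07)$. Since $V(I)=0$, the mean is $I$, and $V$ has no other zero in $B(I,\sqrt2s)$.

For $|t|\le s$ put $X_\pm(t)=\operatorname{logg}(e^{-tW}e^{\pm sZ})$. A minimal geodesic of $SL_2(\mathbb R)$ from $I$ to $e^{-tW}e^{\pm sZ}$ has length at most $2\sqrt2s<2\rho_*$, and by (3) it is a geodesic of $G$. Hence $X_\pm(t)$ lie in the $2\times2$ block and are analytic in $t$.

In this block, conjugation by $W$ preserves the norm, commutes with expp, fixes $W$, and changes the signs of $Z$ and $J$. It therefore exchanges $X_+$ and $X_-$. So $X_++X_-=2\varphi(t)W$, where $\varphi(t)$ is the coefficient of $W$ in $X_+(t)$. The logarithms of the other two data points, seen from $e^{tW}$, add up to $-2tW$. One step of the algorithm thus sends $e^{tW}$ to $e^{\Phi(t)W}$, where

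$$\Phi(t)=\tfrac{200}{201}\big(t+\varphi(t)\big).$$

This function is analytic, does not depend on $\varepsilon$, and has $0$ as its only fixed point in $[-s,s]$.

Let $b=\varphi'(0)$, and let $a$ be the coefficient of $J$ in $X_+'(0)$. Differentiate $\operatorname{expp}(X_+(t))=e^{-tW}e^{sZ}$ at $t=0$. The off-diagonal part is

$$\frac{\sinh s}s\,(bW-aJ)+2a\,e^{sZ}J=-We^{sZ}.$$

Solving these two linear equations gives

$$a=-\frac s{2s\coth s-1},\qquad b=-s\coth s-\frac{2s^2}{2s\coth s-1}=-2.0070\ldots$$

Hence $\Phi'(0)<-\frac{200}{201}\cdot1.007<-1$.

It follows that $\Phi(t)-t$ has the sign opposite to $t$ for $0<|t|\le s$. Also $\|V\|\le\max_ir_i$ gives $|\Phi(t)-t|\le|t|+s$. So $\Phi$ maps $[-s,s]$ into itself. Being analytic and nonconstant, it is finite-to-one there, and only countably many points have an orbit that hits $0$. Choose $\varepsilon$ outside this countable set.

If the orbit of $\varepsilon$ converged, its limit would be the fixed point $0$. This is impossible, since the orbit avoids $0$ and $|\Phi(t)|>|t|$ for all small $t\ne0$. $\square$

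### The Frobenius ball

**Proof of Corollary 3.** Let $g\in G$ with $\|g-I\|\le r<1$. The path $p(t)=I+t(g-I)$, $0\le t\le1$, consists of invertible matrices, and $\|p^{-1}p'\|\le r/(1-tr)$. Dividing $p(t)$ by $(\det p(t))^{1/n}$ gives a path in $G$ from $I$ to $g$. Its velocity is the traceless part of $p^{-1}p'$, which has no larger norm. Therefore

$$d(I,g)\le\int_0^1\frac{r\,dt}{1-tr}=-\log(1-r).$$

For $r=0.87$, $1/2$ and $0.63$ this is less than $\rho_*$, $1/\sqrt2$ and $1.02$ respectively. Apply Theorem 2 with $o=I$. $\square$
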